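# A Short Proof of the Limit Theorems for Inference in Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Fréchet regression extends least squares to responses in a metric space. Song, Dubey, Müller and Petersen (2026) built significance tests for this model from random multipliers, and showed that the combined statistic is asymptotically standard Cauchy under the null hypothesis. We give a short proof of this theorem that quotes no result from empirical process theory. The only limit theorems required are the law of large numbers and the central limit theorem for i.i.d. vectors. The key steps are a chaining argument with nonnegative links, which needs no truncation, and one inequality comparing the sample and population excess losses. The proof removes the total boundedness assumption from the null theory and replaces fourth moments by second moments. The same inequality gives the null limit of the partial test and the power results for both tests.

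*Keywords:* Bracketing; Cauchy Combination; Excess Loss; Metric Statistics; Random Multipliers

## 1 Introduction

Networks, distributions and compositions are naturally viewed as points of a metric space $(\Omega,d)$. The global Fréchet regression of Petersen and Müller (2019) relates such a response $Y$ to a predictor $X\in\mathbb R^p$ by minimizing a weighted mean squared distance. Deciding whether $X$ has any effect is harder than in the linear model, because there are no residuals and the objective cannot in general be expanded around its minimizer.

Tests adapted to a particular geometry were developed for densities by Petersen et al. (2021) and for covariance matrices by Xu and Li (2024, 2025). Song et al. (2026) treated general metric spaces by perturbing the fitted objectives with random multipliers and merging repeated perturbations by the Cauchy rule of Liu and Xie (2020). Their main result, Theorem 1, is the Cauchy null limit. As outlined in their main text, the argument passes through uniform consistency under a total boundedness condition, empirical process bounds, a separate statement for the sample Fréchet mean, and a multiplier limit theorem. Our comparisons refer to that outline, as we have not seen their supplement. Cai et al. (2026) avoid empirical processes by splitting the sample, but they study a different statistic and take estimation rates as an assumption.

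We prove the four theorems of Song et al. for their original statistics. Three observations keep the argument short.

1. *Chaining needs no truncation.* The usual proofs of the bracketing maximal inequality combine Bernstein's inequality with an adaptive truncation at every scale (Ossiander 1987; Pollard 2002). Along increasing lower brackets the links are nonnegative and only their lower tails matter. These tails are sub-Gaussian as soon as second moments exist.
2. *One inequality replaces the analysis of the estimators.* The sample and population excess losses differ by at most half the latter, plus $o_P(n^{-1/2})$. The main theorem then needs no separate consistency step, and it uses nothing about the sample Fréchet mean except that it is a minimizer.
3. *Positivity reduces the statistic to an i.i.d. sum.* The gaps between the restricted and unrestricted fits are nonnegative, so a bound on their sum also bounds their sum of squares. This gives the variance limit and joint normality together.

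Several ingredients are borrowed. Increasing lower brackets appear, followed by truncation, in van de Geer and Lederer (2013), and the lower tail bound for nonnegative variables is in Maurer (2003). Multiplicative comparisons of excess risks are familiar from Bartlett and Mendelson (2006) and Koltchinskii (2006). Uniform laws for equicontinuous classes go back to Ranga Rao (1962). Cai et al. (2026) also reduce their statistic to an i.i.d. sum. Every form of these ideas that we need is proved below.

Section 2 sets up notation. Sections 3.1 and 3.2 state the results for the global and partial tests, and Section 4 comments on the assumptions. The proofs are in the Supplement, whose Section S.1 contains the entire proof of the main theorem.

## 2 Preliminaries

The space $(\Omega,d)$ is separable, and $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)\sim P$. The predictor lies in a compact convex set $\mathcal D\subset\mathbb R^p$ and has mean $\mu$ and invertible covariance $\Sigma$. Put
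$$s(z,x)=1+(z-\mu)^\top\Sigma^{-1}(x-\mu),$$
and define $\hat s$ in the same way from the sample mean $\bar X$ and sample covariance $\hat\Sigma$. The population and sample objectives are
$$M(\omega,x)=E\{s(X,x)d^2(\omega,Y)\},\qquad M_n(\omega,x)=\frac1n\sum_{j=1}^n\hat s(X_j,x)d^2(\omega,Y_j),$$
with minimizers $m_\oplus(x)$ and $\hat m_\oplus(x)$. The Fréchet mean is $\omega_\oplus=m_\oplus(\mu)$, and the sample Fréchet mean $\hat\omega_\oplus$ minimizes $M_n(\cdot,\bar X)=n^{-1}\sum_jd^2(\cdot,Y_j)$. Sample minimizers need not be unique.

Write $V(x)=M(m_\oplus(x),x)$, and define the excess losses
$$\mathcal E(\omega,x)=M(\omega,x)-V(x)\ge0,\qquad \mathcal E_n(\omega,x)=M_n(\omega,x)-M_n(m_\oplus(x),x).$$

The weight $s$ is bounded on $\mathcal D^2$. Both $\bar X-\mu$ and $\hat\Sigma-\Sigma$ are $O_P(n^{-1/2})$ by Chebyshev's inequality. Hence
$$E\,s(X,x)=\frac1n\sum_j\hat s(X_j,x)=1,\qquad \kappa_n:=\sup_{\mathcal D^2}|\hat s-s|=O_P(n^{-1/2}).\tag{1}$$
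Both objectives are affine in $x$. In particular,
$$\frac1n\sum_iM_n(\omega,X_i)=M_n(\omega,\bar X),\quad\text{which is smallest at }\omega=\hat\omega_\oplus.\tag{2}$$

We write $Pf$ and $P_nf$ for the population and sample means of $f(X,Y)$, and $\|f\|_2$ for its $L_2(P)$ norm. The bracketing number $N_{[]}(\varepsilon,\mathcal G)$ is the least number of brackets $[l,u]=\{g:l\le g\le u\}$ with $\|u-l\|_2<\varepsilon$ that cover $\mathcal G$. Suprema are handled with outer probability where necessary. Statistics may be defined arbitrarily on events of vanishing probability, such as singularity of $\hat\Sigma$.

## 3 Inference

### 3.1 Test of global regression effect

The null hypothesis is
$$H_0^G:\quad m_\oplus(X)=\omega_\oplus\ \text{ almost surely.}$$

Both tests compare the regression fit with restricted fits $\hat w_1,\dots,\hat w_n\in\Omega$ computed from the data. Set
$$A_i=M_n(\hat w_i,X_i),\qquad B_i=M_n(\hat m_\oplus(X_i),X_i),\qquad D_n=\frac1n\sum_i(A_i-B_i),$$
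and note that $A_i\ge B_i$.

Fix an integer $K$ and weights $c_1,\dots,c_K\ge0$ with sum one. Let the multipliers $\phi_{ik},\psi_{ik}$ be i.i.d. with mean $1$ and variance $1/2$, independent of the data. Define
$$T_{n,k}=\frac1n\sum_i(\phi_{ik}A_i-\psi_{ik}B_i),\qquad \hat\sigma^2=\frac1{2n}\sum_i(A_i^2+B_i^2),$$
$$C_n=\sum_{k=1}^Kc_k\,\tau\!\left(\frac{\sqrt n\,T_{n,k}}{\hat\sigma}\right),\qquad \tau(t)=\tan\big[\{2\Phi(|t|)-3/2\}\pi\big],$$
where $\Phi$ is the standard normal distribution function.

The global statistic $C_n^G$ is $C_n$ with $\hat w_i=\hat\omega_\oplus$. As in Song et al., we suppose that
$$\sigma_G^2=\tfrac12E\{M(\omega_\oplus,X)^2+V(X)^2\}>0.$$
Their other assumptions are the following.

**(G1)** The minimizers $m_\oplus(x)$ and, almost surely, $\hat m_\oplus(x)$ exist throughout $\mathcal D$. For some $\tilde x\in\mathcal D$, the point $\omega_0=m_\oplus(\tilde x)$ satisfies $E\,d^4(\omega_0,Y)<\infty$.

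**(G2)** For each $r\in(0,1)$, some totally bounded $K_r\subset\Omega$ satisfies $\liminf_n\mathbb P\{\hat m_\oplus(\mathcal D)\subset K_r\}\ge1-r$.

**(G3)** $\Delta(\delta):=\inf\{\mathcal E(\omega,x):x\in\mathcal D,\ d(\omega,m_\oplus(x))>\delta\}$ is positive for each $\delta>0$.

**(G4)** Let $\mathcal G_\delta$ consist of the functions
$$g_{x,\omega}(z,y)=s(z,x)\{d^2(\omega,y)-d^2(m_\oplus(x),y)\},\qquad x\in\mathcal D,\quad d(\omega,m_\oplus(x))\le\delta.$$
For each $c>0$ there is $\eta\in(0,1)$ such that, as $\delta\to0$,
$$J(\delta):=\int_0^1\{1+\log N_{[]}(c\varepsilon\delta,\mathcal G_\delta)\}^{1/2}\,d\varepsilon=O(\delta^{-\eta}).$$

We write **(G1′)** for the weaker form of (G1) with $d^2$ in place of $d^4$. Condition (G4) enters only through the next lemma.

**Lemma 1.** *Let $\mathcal G$ be a class of measurable functions that contains $0$. Suppose that $|g|\le F$ for all $g\in\mathcal G$, where $2\|F\|_2\le b<\infty$. Then for every $n$,*
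$$E\sup_{g\in\mathcal G}\sqrt n\,|(P_n-P)g|\le24\int_0^b\sqrt{\log N_{[]}(\varepsilon,\mathcal G)}\,d\varepsilon.$$

Bounds of this form are classical (van der Vaart and Wellner 1996, Theorem 2.14.2). We have not seen the proof without truncation elsewhere.

For the comparison of excess losses, put $\Omega_L=\{\omega:d(\omega,\omega_0)\le L\}$.

**Lemma 2.** *Assume (G1′), (G3) and (G4), and let $L<\infty$.*

*(i) The set $m_\oplus(\mathcal D)$ is bounded. All minimizers of $M_n(\cdot,x)$, $x\in\mathcal D$, lie within a common distance $O_P(1)$ of $\omega_0$.*

*(ii) $\sup_{\Omega_L\times\mathcal D}|M_n-M|=o_P(1)$.*

*(iii) There is $r_n=o_P(n^{-1/2})$ such that*
$$|\mathcal E_n-\mathcal E|\le\tfrac12\mathcal E+r_n\quad\text{on }\Omega_L\times\mathcal D.\tag{3}$$

At $\omega=\hat m_\oplus(x)$ we have $\mathcal E_n\le0\le\mathcal E$, so (3) reads $|\mathcal E_n|+\frac12\mathcal E\le r_n$. By (i), all these points lie in $\Omega_L$ with probability as close to one as desired when $L$ and $n$ are large. Therefore
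$$\sup_{x\in\mathcal D}\big\{|\mathcal E_n(\hat m_\oplus(x),x)|+\mathcal E(\hat m_\oplus(x),x)\big\}=o_P(n^{-1/2}).\tag{4}$$

The following lemma allows any restricted fits, so it serves both tests.

**Lemma 3.** *Assume (G1′), (G3), (G4) and $\sigma^2:=E\,V(X)^2>0$. If $D_n=o_P(n^{-1/2})$, then $\hat\sigma\to\sigma$ in probability, and*
$$\sqrt n\,(T_{n,1},\dots,T_{n,K})/\hat\sigma\to N(0,I_K),\qquad C_n\to\mathrm{Cauchy}(0,1)$$
*in distribution.*

**Theorem 1.** *If $H_0^G$, (G1′), (G3) and (G4) hold, then $C_n^G$ converges in distribution to $\mathrm{Cauchy}(0,1)$. In particular, this is true under $H_0^G$ and (G1)–(G4).*

The test rejects when $C_n^G$ exceeds $\rho_\alpha$, the upper $\alpha$-quantile of the standard Cauchy law. Its power is studied over the alternatives
$$H_{1,n}^G=\{Q:D(Q)\ge a_n\},\qquad D(Q)=E_Q\,\mathcal E(\omega_\oplus,X),$$
where all population quantities are computed under $Q$.

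The assumptions are said to hold *uniformly* if the following bounds do not depend on $n$ or on the alternative $Q$: the upper bounds on $\|\Sigma^{-1}\|$, on the moment in (G1), on the covering numbers of $K_r$ and on $J(\delta)$, and the positive lower bound on $\Delta(\delta)$. The probability in (G2) is then replaced by its infimum over the alternatives.

**Theorem 2.** *If (G1)–(G4) hold uniformly and $\sqrt n\,a_n\to\infty$, then $\inf_{Q\in H_{1,n}^G}Q(C_n^G>\rho_\alpha)\to1$.*

### 3.2 Test of partial effect

Now let $\mathcal D=\mathcal D_1\times\mathcal D_2$, and write $x^{(1)}$ for the first block of $x$. The base model regresses $Y$ on $X^{(1)}$ alone. Its regression function, estimator and excess loss are denoted by $m_\oplus^{(0)}$, $\hat m_\oplus^{(0)}$ and $\mathcal E^{(0)}$. The null hypothesis is
$$H_0^P:\quad m_\oplus(X)=m_\oplus^{(0)}(X^{(1)})\ \text{ almost surely.}$$

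The statistic $C_n^P$ is $C_n$ with $\hat w_i=\hat m_\oplus^{(0)}(X_i^{(1)})$, and we suppose that
$$\sigma_P^2=\tfrac12E\{M(m_\oplus^{(0)}(X^{(1)}),X)^2+V(X)^2\}>0.$$
Conditions **(P1)–(P4)** and **(P1′)** are (G1)–(G4) and (G1′) for the base model. Song et al. add a curvature condition.

**(P5)** There are positive constants $\delta_0,C_1,C_2$ such that, for all $x\in\mathcal D$,
$$C_1d^2(\omega,m_\oplus(x))\le\mathcal E(\omega,x)\le C_2d^2(\omega,m_\oplus(x)),$$
$$C_1d^2(\omega,m_\oplus^{(0)}(x^{(1)}))\le\mathcal E^{(0)}(\omega,x^{(1)}),$$
each line holding whenever the distance in it is at most $\delta_0$.

**Theorem 3.** *If $H_0^P$, (G1′), (G3), (G4), (P1′) and (P3)–(P5) hold, then $C_n^P$ converges in distribution to $\mathrm{Cauchy}(0,1)$.*

The alternatives for this test are
$$H_{1,n}^P=\{Q:D_{2|1}(Q)\ge b_n\},\qquad D_{2|1}(Q)=E_Q\,\mathcal E(m_\oplus^{(0)}(X^{(1)}),X).$$

**Theorem 4.** *If (G1)–(G4) and (P1)–(P5) hold uniformly, with common constants in (P5), and $\sqrt n\,b_n\to\infty$, then $\inf_{Q\in H_{1,n}^P}Q(C_n^P>\rho_\alpha)\to1$.*

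## 4 Discussion

In the proof of Theorem 1, entropy controls the excess loss near the regression function, and only through $\delta J(\delta)\to0$. Separation controls it everywhere else. Total boundedness is unnecessary because the uniform law in Lemma 2(ii) can be obtained by discretizing the response instead of the parameter.

We retain (G2), (P2) and the fourth moments for the power theorems, where the distribution changes with $n$. We do not address the verification of (G4), which can be restrictive in infinite-dimensional spaces.

## Supplement

Throughout, $\nu=\sqrt n\,(P-P_n)$ and $R(y)=d(\omega_0,y)$. The constant $C$ may change from line to line and may depend on $L$, but not on $n$, $k$, $\delta$, $x$ or $\omega$.

### S.1 Null distribution of the global test

**Proof of Lemma 1.** For $h\ge0$ and $t>0$,
$$Pe^{-th}\le1-tPh+t^2Ph^2/2\le\exp(-tPh+t^2Ph^2/2).$$
Taking $t=\lambda/\sqrt n$ and using independence gives $Ee^{\lambda\nu h}\le e^{\lambda^2\|h\|_2^2/2}$ for all $\lambda>0$. So if $h_1,\dots,h_N$ are nonnegative with $\|h_j\|_2\le\varepsilon$, Jensen's inequality yields
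$$E\max_j\nu h_j\le\inf_{\lambda>0}\Big(\frac{\log N}{\lambda}+\frac{\lambda\varepsilon^2}2\Big)=\varepsilon\sqrt{2\log N}.\tag{S.1}$$

We may assume that the entropy integral is finite. Put $\varepsilon_k=2^{-k}b$. For each $k\ge1$, cover $\mathcal G$ by $N_k=N_{[]}(\varepsilon_k,\mathcal G)$ brackets of size less than $\varepsilon_k$. Given $g\in\mathcal G$, let $l_k$ be the lower end of the first such bracket that contains $g$, and set
$$f_0=-F,\qquad f_k=\max(f_{k-1},l_k).$$
Then $f_0\le f_1\le\dots\le g$ and $\|g-f_k\|_2\le\varepsilon_k$ for all $k\ge0$.

The link $f_k-f_{k-1}$ lies between $0$ and $g-f_{k-1}$, so its norm is at most $\varepsilon_{k-1}$. As $g$ varies, this link ranges over at most $N_1\cdots N_k$ functions. Also $\nu(g-f_q)\le\sqrt n\,P(g-f_q)\le\sqrt n\,\varepsilon_q$, because $g\ge f_q$. Hence
$$\sup_g\nu g\le\nu f_0+\sum_{k=1}^q\max_g\nu(f_k-f_{k-1})+\sqrt n\,\varepsilon_q.$$
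Take expectations, use $E\nu f_0=0$ and (S.1), and let $q\to\infty$:
$$E\sup_g\nu g\le\sum_{k\ge1}\varepsilon_{k-1}\sum_{j=1}^k\sqrt{2\log N_j}=4\sum_{j\ge1}\varepsilon_j\sqrt{2\log N_j}\le8\sqrt2\int_0^b\sqrt{\log N_{[]}(\varepsilon,\mathcal G)}\,d\varepsilon.$$
The same bound holds for $-\mathcal G$. Since $0\in\mathcal G$, we have $\sup_g|\nu g|\le\sup_g\nu g+\sup_g\nu(-g)$, and $16\sqrt2<24$. ∎

**Proof of Lemma 2.** The only property of $\omega_0$ used here is $PR^2<\infty$. The same $\omega_0$ therefore serves for the base model in Sections S.2 and S.3.

(i) With $t=d(\omega,\omega_0)$, the triangle inequality gives $|d^2(\omega,y)-R^2(y)-t^2|\le2tR(y)$. The weights average to one, so
$$M(\omega,x)-M(\omega_0,x)\ge t^2-2t\,(\sup|s|)\,PR.$$
A minimizer thus has $t\le2(\sup|s|)PR$. In the same way, a minimizer of $M_n(\cdot,x)$ has $t\le2(\sup|\hat s|)P_nR=O_P(1)$.

(ii) Replacing $\hat s$ by $s$ changes $M_n$ by at most $\kappa_nP_n(L+R)^2=o_P(1)$.

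Let $y_1=\omega_0,y_2,\dots$ be dense in $\Omega$. Let $q_k(y)$ be the point nearest to $y$ among $y_1,\dots,y_k$, with ties broken by index. Then $u_k(y)=d(y,q_k(y))$ decreases to $0$ and is at most $R(y)$. For $\omega\in\Omega_L$,
$$|d^2(\omega,y)-d^2(\omega,q_k(y))|\le C\{1+R(y)\}u_k(y).$$
For fixed $k$, the function $s(z,x)d^2(\omega,q_k(y))$ is a linear combination of the $k$ indicators $1\{q_k(y)=y_j\}$ and their products with the coordinates of $z$. The coefficients are bounded over $\Omega_L\times\mathcal D$. The law of large numbers, applied to these finitely many functions and to $(1+R)u_k$, gives
$$\sup_{\Omega_L\times\mathcal D}|M_n-M|\le C\,P\{(1+R)u_k\}+o_P(1).$$
The first term tends to $0$ as $k\to\infty$, by dominated convergence.

(iii) Enlarge $L$ so that $m_\oplus(\mathcal D)\subset\Omega_L$. Let $r_n\ge0$ be the supremum of $|\mathcal E_n-\mathcal E|-\frac12\mathcal E$ over $\Omega_L\times\mathcal D$, and fix $\delta\in(0,1]$.

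Suppose first that $d(\omega,m_\oplus(x))\le\delta$. Then
$$|d^2(\omega,y)-d^2(m_\oplus(x),y)|\le C\delta\{1+R(y)\}.\tag{S.2}$$
Since $\mathcal E(\omega,x)=Pg_{x,\omega}$, replacing $\hat s$ by $s$ in $\mathcal E_n$ shows that
$$\sqrt n\,|\mathcal E_n-\mathcal E|(\omega,x)\le W_n(\delta):=\sup_{g\in\mathcal G_\delta}|\nu g|+C\delta\sqrt n\,\kappa_nP_n(1+R).$$
By (S.2), Lemma 1 applies to $\mathcal G_\delta$ with $b=c\delta$, where $c$ does not depend on $\delta$. So the first term of $W_n(\delta)$ has mean at most $24c\,\delta J(\delta)$. By (1), the second term is $\delta$ times an $O_P(1)$ variable that does not involve $\delta$. Markov's inequality and (G4) now give, for each $\varepsilon>0$,
$$\lim_{\delta\to0}\limsup_n\mathbb P\{W_n(\delta)>\varepsilon\}=0.\tag{S.3}$$

Suppose next that $d(\omega,m_\oplus(x))>\delta$. By (ii) and (G3), with probability tending to one, all such pairs in $\Omega_L\times\mathcal D$ satisfy
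$$|\mathcal E_n-\mathcal E|\le2\sup_{\Omega_L\times\mathcal D}|M_n-M|\le\tfrac12\Delta(\delta)\le\tfrac12\mathcal E.$$

Thus, for each $\delta$, we have $\sqrt n\,r_n\le W_n(\delta)$ with probability tending to one. The claim follows from (S.3). ∎

**Proof of Lemma 3.** The function $V$ is bounded by Lemma 2(i). Write $V_i=V(X_i)$. By (4) and Lemma 2(ii),
$$B_i-V_i=\mathcal E_n(\hat m_\oplus(X_i),X_i)+(M_n-M)(m_\oplus(X_i),X_i)=o_P(1)$$
uniformly in $i$. Because $A_i-B_i\ge0$, we also have $n^{-1}\sum_i(A_i-B_i)^2\le nD_n^2=o_P(1)$. Hence
$$e_n^2:=\frac1{2n}\sum_i\{(A_i-V_i)^2+(B_i-V_i)^2\}=o_P(1).$$
The triangle inequality in $\mathbb R^{2n}$ gives $|\hat\sigma-(n^{-1}\sum_iV_i^2)^{1/2}|\le e_n$, so $\hat\sigma\to\sigma$ in probability.

Next,
$$\sqrt n\,T_{n,k}=\frac1{\sqrt n}\sum_i(\phi_{ik}-\psi_{ik})V_i+\sqrt n\,D_n+\frac1{\sqrt n}\sum_i\{(\phi_{ik}-1)(A_i-V_i)-(\psi_{ik}-1)(B_i-V_i)\}.$$
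The middle term is $o_P(1)$ by hypothesis. So is the last term, since given the data it has mean $0$ and variance $e_n^2$. The vectors $((\phi_{ik}-\psi_{ik})V_i)_{k\le K}$ are i.i.d. with mean $0$ and covariance $\sigma^2I_K$. The central limit theorem therefore gives the limit $N(0,I_K)$.

If $Z$ is standard normal, then $2\Phi(|Z|)-3/2$ is uniform on $(-1/2,1/2)$, so $\tau(Z)$ is standard Cauchy. As $\tau$ is continuous away from $0$, the statistic $C_n$ converges in distribution to $\sum_kc_k\tau(Z_k)$ with independent standard normal $Z_k$. This sum has characteristic function $\prod_ke^{-c_k|t|}=e^{-|t|}$. ∎

**Proof of Theorem 1.** Under $H_0^G$, almost surely $m_\oplus(X_i)=\omega_\oplus$ for all $i$, and $E\,V(X)^2=\sigma_G^2>0$. By (2) and (4),
$$0\le D_n\le\frac1n\sum_i\{M_n(\omega_\oplus,X_i)-B_i\}=-\frac1n\sum_i\mathcal E_n(\hat m_\oplus(X_i),X_i)=o_P(n^{-1/2}).$$
Lemma 3 completes the proof. ∎

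### S.2 Null distribution of the partial test

**Proof of Theorem 3.** Let $\gamma_n=\sup_{v\in\mathcal D_1}d(\hat m_\oplus^{(0)}(v),m_\oplus^{(0)}(v))$. Applied to the base model, (4) gives $\sup_v\mathcal E^{(0)}(\hat m_\oplus^{(0)}(v),v)=o_P(n^{-1/2})$. By (P3), $\gamma_n\le\delta_0$ with probability tending to one. Then (P5) gives
$$\gamma_n^2=o_P(n^{-1/2}).\tag{S.4}$$
This step has not used the null hypothesis.

Under $H_0^P$ we have $d(\hat w_i,m_\oplus(X_i))\le\gamma_n$ for all $i$. When $\gamma_n\le\delta_0$, the points $\hat w_i$ therefore lie in a fixed $\Omega_L$ and satisfy $\mathcal E(\hat w_i,X_i)\le C_2\gamma_n^2$. By (3) and (4), uniformly in $i$,
$$0\le A_i-B_i=\mathcal E_n(\hat w_i,X_i)-\mathcal E_n(\hat m_\oplus(X_i),X_i)\le\tfrac32C_2\gamma_n^2+o_P(n^{-1/2}).$$
So $D_n=o_P(n^{-1/2})$. Since $E\,V(X)^2=\sigma_P^2>0$, Lemma 3 applies. ∎

### S.3 Power

**Proof of Theorems 2 and 4.** Let $P=Q_n$ be any sequence of alternatives. It suffices to show that $C_n\to+\infty$ in probability.

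*Step 1: the comparison inequality along the sequence.* The bounds in (1) and Lemma 2(i), and the deduction of Lemma 2(iii) from (ii), involve only constants that are uniform by assumption. Only (ii) needs a substitute.

We use the continuity argument of Petersen and Müller (2019). For $x,x'\in\mathcal D$,
$$\begin{aligned}\mathcal E(m_\oplus(x'),x)&\le\mathcal E(m_\oplus(x'),x)+\mathcal E(m_\oplus(x),x')\\&=E\big[\{s(X,x)-s(X,x')\}\{d^2(m_\oplus(x'),Y)-d^2(m_\oplus(x),Y)\}\big]\le C\|x-x'\|.\end{aligned}$$
By (G3), $m_\oplus$ has a modulus of continuity that does not depend on $n$. So
$$\mathcal K=m_\oplus(\mathcal D)\cup(K_r\cap\Omega_L)$$
has covering numbers bounded uniformly in $n$. Here $K_r$ may come from (G2) or, for Theorem 4, from (P2).

On $\mathcal K\times\mathcal D$, the functions $M$ and $M_n$ are Lipschitz with constants $O(1)$ and $O_P(1)$. At each point, $M_n-M=O_P(n^{-1/2})$ with uniform constants, by (1), the fourth moment bound and Chebyshev's inequality. Taking finite nets gives $\sup_{\mathcal K\times\mathcal D}|M_n-M|=o_P(1)$. The proof of Lemma 2(iii) then gives (3) on $\mathcal K\times\mathcal D$.

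Since $r$ may be taken small and $L$ large, (3) holds with a remainder $o_P(n^{-1/2})$ for all $x\in\mathcal D$ and all $\omega\in\hat m_\oplus(\mathcal D)$. For Theorem 4 it also holds for all $\omega\in\hat m_\oplus^{(0)}(\mathcal D_1)$, and the same argument in the base model shows that (S.4) remains valid.

*Step 2: $\sqrt n\,D_n\to\infty$.* In the global test, (2) shows that $D_n$ does not depend on the choice of sample Fréchet mean, so in this step we take $\hat\omega_\oplus=\hat m_\oplus(\bar X)$. For both tests, $B_i\le M_n(m_\oplus(X_i),X_i)$ and Step 1 give
$$D_n\ge\frac1n\sum_i\mathcal E_n(\hat w_i,X_i)\ge\tfrac12S_n-o_P(n^{-1/2}),\qquad S_n:=\frac1n\sum_i\mathcal E(\hat w_i,X_i).$$

For the global test, $M$ is affine in $x$, $V$ is bounded and $d(\hat\omega_\oplus,\omega_0)=O_P(1)$. Hence
$$S_n=M(\hat\omega_\oplus,\bar X)-\frac1n\sum_iV(X_i)=M(\hat\omega_\oplus,\mu)-E\,V(X)+O_P(n^{-1/2}).$$
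As $M(\hat\omega_\oplus,\mu)\ge M(\omega_\oplus,\mu)=E\,M(\omega_\oplus,X)$, we obtain $S_n\ge a_n+O_P(n^{-1/2})$.

For the partial test, use the metric $\bar d=\min(d,\delta_0)$. By (P5) and (G3),
$$\bar d^{\,2}(\omega,m_\oplus(x))\le C\,\mathcal E(\omega,x)\quad\text{for all }\omega\in\Omega,\ x\in\mathcal D.$$
The function $h(x)=\mathcal E(m_\oplus^{(0)}(x^{(1)}),x)$ is bounded by Lemma 2(i). So (P5) also gives $h(x)\le C\,\bar d^{\,2}(m_\oplus^{(0)}(x^{(1)}),m_\oplus(x))$. The triangle inequality through $\hat w_i$ yields
$$h(X_i)\le C\{\gamma_n^2+\mathcal E(\hat w_i,X_i)\}.$$
Average over $i$, and use $E\,h(X)\ge b_n$, Chebyshev's inequality and (S.4). This gives $S_n\ge b_n/C+O_P(n^{-1/2})$.

In both cases $\sqrt n\,D_n\to\infty$ in probability.

*Step 3: conclusion.* By Lemma 2(i), $\hat\sigma=O_P(1)$, and $\hat\sigma>0$ whenever $D_n>0$. Given the data, $\sqrt n\,T_{n,k}/\hat\sigma$ has mean $\sqrt n\,D_n/\hat\sigma$ and variance $1$. It therefore tends to $+\infty$ in probability for each $k$. Since $\tau(t)\to+\infty$ as $t\to\infty$, we conclude that $C_n\to+\infty$ in probability. ∎
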